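# Counting the Survivors

Claude

*Autonomous unpublished manuscript*

## An exponential lower bound for three-valued epistemic logic on pure simplicial complexes

**Abstract.** In the three-valued epistemic logic of van Ditmarsch and Kuznets, formulas about dead agents can be undefined. For $n+1$ agents, its validities have been axiomatized on all simplicial models and on the pure models of dimension $n$. We study the dimensions $2\le d<n$. We give complete calculi for the pure models of dimension $d$, for the models with at most $n-d$ dead agents in each facet, and for all pure models. Our main result is an unconditional lower bound. Consider any Hilbert calculus whose rules have boundedly many premises and modalities, have side conditions on definability only, and preserve validity in each pure model of dimension $d$. It needs $2^{\Omega(m)}$ lines to derive certain formulas of size $O(m^4\log^2 m)$ that are valid in all three classes, even if every propositional tautology is an axiom. The two-valued translations of these formulas have derivations of polynomial size. We also show that none of the three classes is axiomatized by adding finitely many axiom schemata without side conditions to the calculus for all models.

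## 1 Introduction

A simplicial model describes a distributed system by its local states, which are the vertices, and its global states, which are the facets. When every facet contains a vertex for each of the $n+1$ agents, the logic of knowledge is **S5** with a locality axiom [5].

Van Ditmarsch and Kuznets [1] allow facets from which some agents are missing. These agents are dead, and their variables and knowledge are undefined. Modus ponens then fails, and [1] proposes a sound calculus $\mathbf{S5}^\top$ with a weaker rule. A complete calculus $\mathbf{S5}^{\bowtie}$ was later given in [2].

Following [1], we call a model *pure* if all its facets have the same dimension. Section 5 of [1] recovers classical reasoning on the pure models of dimension $n$. We ask how much of this remains in lower dimensions, where the number of survivors is fixed but their identity is not.

**Example 1.** Take four agents $a,b,c,e$. Let $\top_g$ be $p_g\vee\neg p_g$, which is true where agent $g$ is alive and undefined elsewhere. Consider
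$$\widehat K_a p_b\ \to\ \widehat K_a(p_b\wedge\top_c)\vee\widehat K_a(p_b\wedge\top_e).$$
This formula is false at an $a$-vertex shared by three facets: an edge $ab$ where $p_b$ is true, and triangles $abc$ and $abe$ where $p_b$ is false. It is valid in every pure model. Indeed, it can only be defined if the model contains a triangle, and then every edge $ab$ extends by $c$ or by $e$.

That argument uses the case distinction "$c$ is alive or $e$ is alive". The formula $\top_c\vee\top_e$ does not express it, being defined only when both are alive. We will combine many such case distinctions and show that no calculus of the usual kind handles them efficiently.

**Our results.** Let $2\le d<n$, so that there are at least four agents. Call a model *$d$-thick* if all its facets have dimension at least $d$. We first axiomatize the $d$-thick models, the pure models of dimension $d$, and the class of all pure models (Theorem 5).

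We then construct formulas $\psi_m$, of size polynomial in $m$, that are valid in all three classes. They require $2^{\Omega(m)}$ lines in every calculus of bounded width that is sound, model by model, for the pure models of dimension $d$ (Definition 4 and Theorem 15). Lines may be arbitrarily long. The two-valued translations of the $\psi_m$ have derivations of polynomial size in basic modal logic, with one axiom saying that at least $d+1$ agents are alive (Proposition 7).

Finally, we show that the new rules in Theorem 5 cannot be replaced by finitely many axiom schemata without side conditions (Theorem 16). We do not prove a lower bound for the logic of all simplicial models.

**Relevance for distributed computing.** Algorithms are commonly designed to tolerate at most $f$ crashes [7]. This assumption says that the model is $(n-f)$-thick. Our lower bound applies whenever $1\le f\le n-2$, starting with four agents and one crash.

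**Survey of related works.** Two-valued logics of dead agents are studied in [6], and a translation from three values into two is given in [3]. Exponential lower bounds for normal modal logics go back to Hrubeš [12]. Our counting argument descends from lower bounds for resolution [8, 9]. Section 8 gives details.

**Outline.** Section 2 fixes the semantics and the notion of calculus. Section 3 gives the complete calculi. Sections 4 and 5 construct the hard formulas and the models used to analyse them. Section 6 proves the lower bound, and Section 7 shows that axioms do not suffice. Sections 8 and 9 discuss the literature and open questions.

## 2 Technical preliminaries: models and calculi

Let $A$ be a set of $n+1$ agents, also called colours. Each agent $g$ has countably infinitely many variables $p_g,q_g,\dots$ Formulas are given by
$$\varphi::=p_g\mid\neg\varphi\mid\varphi\wedge\varphi\mid\widehat K_g\varphi .$$
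Other connectives are abbreviations, and $K_g$ is $\neg\widehat K_g\neg$. For non-empty $B\subseteq A$ we put $\top_B:=\bigwedge_{g\in B}\top_g$.

A *model* is a simplicial complex whose vertices are coloured by agents, with no colour repeated in a face, together with truth values for the variables of $g$ at each $g$-vertex. A face with $j+1$ vertices has dimension $j$. A *walk* is a sequence of vertices in which any two consecutive ones, possibly equal, lie in a common face.

**Definition 2 (Semantics [1]).** Let $X$ be a face.

- The variable $p_g$ is defined at $X$ iff $X$ has a $g$-vertex. It then has the value given at that vertex.
- A negation or conjunction is defined iff all its arguments are. It then has its classical value.
- The formula $\widehat K_g\varphi$ is defined at $X$ iff $X$ has a $g$-vertex $v$ and $\varphi$ is defined at some face containing $v$. It is true iff $\varphi$ is true at some such face.

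*False* means defined and not true. A formula is *valid in a model* if it is false at no face.

We write $\varphi\ltimes\psi$ if, in all models, $\psi$ is defined wherever $\varphi$ is. If the converse also holds, the two formulas are *equidefinable*.

Every formula $\varphi$ is a Boolean combination of variables and formulas $\widehat K_g\theta$, its *constituents*. Let $\mathrm{top}(\varphi)$ be the set of agents $g$ having a constituent $p_g$ or $\widehat K_g\theta$. The value of $\varphi$ at $X$ depends only on the vertices of $X$ with colours in $\mathrm{top}(\varphi)$. So a defined formula keeps its value in larger faces, and a witness for $\widehat K_g\theta$ can be shrunk to have exactly the colours $\mathrm{top}(\theta)\cup\{g\}$.

Let $H_d$ be the complex with one vertex for each agent, whose faces are the non-empty sets of at most $d+1$ vertices.

The *product* of a family of models has as vertices the tuples of equally coloured vertices. Its faces are the sets of differently coloured tuples whose projections are all faces. Variables take their values from one distinguished factor.

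**Lemma 3.**

1. Colour-preserving simplicial maps preserve definability.
2. A formula is defined at a face of a product iff it is defined at every projection of that face. It then has the same value as in the distinguished factor.

*Proof.* Both parts are by induction on the formula. In the first, the image of a witness is a witness. In the second, for $\widehat K_g\theta$ choose in each factor a witness with colours $\mathrm{top}(\theta)\cup\{g\}$. These are the projections of a face of the product. If $\widehat K_g\theta$ is true in the distinguished factor, choose the witness there so that $\theta$ is true. Conversely, witnesses in the product project to witnesses. ∎

A *schema* is a formula that may also contain metavariables $x,y,\dots$ A substitution $\sigma$ replaces them by formulas.

**Definition 4 (Calculus).** A *rule* consists of finitely many premise schemata, a conclusion schema, and possibly a side condition on $\sigma$. The side condition must be unaffected when each $\sigma x$ is replaced by an equidefinable formula. An *axiom schema* is a rule without premises.

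The *width* of a rule is its number of premises plus the number of occurrences of modalities in its schemata. A *calculus* is a set of rules, possibly infinite. It has width $k$ if all its rules have width at most $k$. A *derivation* is a sequence of formulas, its *lines*, each obtained from earlier ones by an instance of a rule.

A rule is *sound* for a class of models if, in each model of the class, every instance with valid premises has a valid conclusion. A calculus is sound if its rules are.

Every propositional tautology is an axiom schema of width $0$. The calculus $\mathbf{S5}^{\bowtie}$ of [2] consists of the tautologies, the locality axioms $K_gp_g\vee K_g\neg p_g$, finitely many further axiom schemata with side conditions, if any, in terms of $\ltimes$, and the rules

- $\mathbf N$: from $\varphi$ infer $K_g\varphi$;
- $\mathbf{MP}^{\bowtie}$: from $\varphi\to\psi$ and $\varphi$ infer $\psi$, provided that $\psi\ltimes\varphi$.

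It has bounded width and is sound for all models. By [2], it derives every formula that is valid in all models. (In [2] the primitive modality is $K_g$. This makes no difference to our arguments.)

Definition 4 also covers $\mathbf{S5}^\top$. Its axiom $\mathbf K^\top$ and its rule $\mathbf{MP}^\top$ remain sound when the auxiliary formula $\varphi^\top$ is replaced by any formula equidefinable with $\varphi$.

## 3 Axiomatization

The case distinction of Example 1 can be made into a rule:
$$\mathbf{Surv}_d:\quad\text{from }\top_B\to\varphi\text{ for all }B\subseteq A\text{ with }|B|=d+1,\text{ infer }\varphi .$$

**Theorem 5.** The following calculi have bounded width and are sound and complete for the classes indicated.

1. For the $d$-thick models: $\mathbf{S5}^{\bowtie}$ with $\mathbf{Surv}_d$.
2. For the pure models of dimension $d$: the same, with the axioms $\neg\top_B$ for $|B|=d+2$.
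3. For all pure models: $\mathbf{S5}^{\bowtie}$ with $\mathbf{Surv}_d$ for every $d\le n$, restricted to conclusions that are nowhere defined in models of dimension less than $d$.

*Proof.* If $\varphi$ is false somewhere in a $d$-thick model, it is false at a facet, and one of the premises $\top_B\to\varphi$ is false there. Soundness follows in all three cases.

Let $\Lambda$ be the set of theorems of one of the calculi. Call a set of formulas *realizable* if its members are all true at one face of a model in which $\Lambda$ is valid. Models are first-order structures, and truth and falsity are first-order properties. By compactness, a set is realizable iff its finite subsets are. So every realizable set extends to a maximal one. A maximal set consists of all formulas true at a face realizing it.

*Step 1: if $\{\neg\varphi\}$ is not realizable, then $\varphi\in\Lambda$.* Let $\Delta=\{\delta\in\Lambda\mid\varphi\ltimes\delta\}$. Suppose that $\Delta\cup\{\neg\varphi\}$ is true at a face $X_0$ of some model. For each $\delta$ such that $\varphi\ltimes\delta$ fails, choose a model and a face at which $\varphi$ is defined and $\delta$ is not. Shrink these faces and $X_0$ to the colours $\mathrm{top}(\varphi)$. Let $X$ be the corresponding face of the product, with the model of $X_0$ as distinguished factor. By Lemma 3, $\varphi$ is false at $X$, and $\varphi\ltimes\delta$ for every $\delta$ defined at $X$.

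If some $\delta\in\Lambda$ were false in the connected component of $X$, some formula $K_{g_1}\cdots K_{g_j}\delta$ would be false at $X$. By $\mathbf N$ it would belong to $\Delta$, yet it would be false at $X_0$. So that component realizes $\neg\varphi$, contrary to assumption.

Hence $\Delta\cup\{\neg\varphi\}$ is true nowhere. By compactness, a formula $\delta_1\to(\cdots\to(\delta_j\to\varphi))$ with all $\delta_i\in\Delta$ is valid in all models. It belongs to $\Lambda$ by [2], and $\mathbf{MP}^{\bowtie}$ gives $\varphi\in\Lambda$.

*Step 2: a canonical model.* For maximal $\Gamma$, let $\Gamma_g$ consist of its members of the forms $p_g$, $\neg p_g$, $\widehat K_g\theta$ and $\neg\widehat K_g\theta$. The non-empty sets $\Gamma_g$ are the $g$-vertices, with $p_g$ true iff $p_g\in\Gamma_g$. The faces are the non-empty subsets of the sets $X_\Gamma=\{\Gamma_g\mid\Gamma_g\ne\emptyset\}$.

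Suppose that $\emptyset\ne\Gamma_g\subseteq\Gamma'$ with $\Gamma'$ maximal. For each $\gamma\in\Gamma$ we have $\widehat K_g\gamma\in\Gamma'$, so $\Gamma'_g\cup\{\gamma\}$ is realizable. By compactness, so is $\Gamma'_g\cup\Gamma$. Maximality gives $\Gamma'_g=\Gamma_g$.

Consequently, $\widehat K_g\theta\in\Gamma$ iff $\theta\in\Gamma'$ for some maximal $\Gamma'$ with $\Gamma'_g=\Gamma_g\neq\emptyset$. For the forward direction, extend the realizable set $\Gamma_g\cup\{\theta\}$. For the converse, note that $\widehat K_g\theta\in\Gamma'_g$. Applying this to $\theta$ and to $\theta\vee\neg\theta$, we obtain by induction that $\varphi$ is true at $X_\Gamma$ iff $\varphi\in\Gamma$, and false iff $\neg\varphi\in\Gamma$. By Step 1, every formula outside $\Lambda$ is false somewhere in this model.

*Step 3: the dimensions.* In the first two cases, suppose that $|X_\Gamma|\le d$. Then no set $\Gamma\cup\{\top_B\}$ with $|B|=d+1$ is realizable. So there is one $\gamma\in\Gamma$ such that none of the sets $\{\gamma,\top_B\}$ is realizable. Step 1 and $\mathbf{Surv}_d$ give $\neg\gamma\in\Lambda$, a contradiction. Thus the canonical model is $d$-thick. In the second case the additional axioms give $|X_\Gamma|\le d+1$.

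In the third case, let $\varphi\notin\Lambda$, and let $d$ be the least dimension of a model in which $\varphi$ is somewhere defined. Take a component of the canonical model in which $\varphi$ is false. Each $\Gamma$ with $X_\Gamma$ in this component contains a formula $\widehat K_{g_1}\cdots\widehat K_{g_j}\neg\varphi$. Adding it as a conjunct to $\gamma$ makes the restricted rule applicable, so the component is $d$-thick. Its product with $H_d$ is pure of dimension $d$. By Lemma 3, $\varphi$ is defined at the face of $H_d$ with colours $\mathrm{top}(\varphi)$, and is therefore false somewhere in the product. ∎

## 4 The hard formulas

From now on $2\le d<n$. Constants in asymptotic notation may depend on $n$. Choose distinct agents $a,b,c,e$ and a set $E$ of $d-2$ further agents. Put
$$D:=\{a,c\}\cup E,\qquad O:=A\setminus(D\cup\{b,e\}).$$
So $|D|=d$. For four agents, both $E$ and $O$ are empty. We abbreviate
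$$\mathsf F\varphi:=\widehat K_a\widehat K_b\widehat K_e\widehat K_c\varphi,\qquad \mathsf B\varphi:=\widehat K_a\widehat K_b\varphi,\qquad\langle\varphi\rangle:=\mathsf F(p_a\wedge\varphi).$$
Suppose that $\mathrm{top}(\varphi)=\{a\}$. Then $\mathsf F\varphi$ is defined (true) at an $a$-vertex iff some walk with colours $abeca$ leads from it to a vertex where $\varphi$ is defined (true). The same holds for $\mathsf B$ with the colours $aba$. For $i\ge1$ and $g\notin D$, the *tests* are
$$\tau_i:=(\mathsf{BFF})^{i-1}\mathsf B(\widehat K_a\top_D\wedge\mathsf F\top_a),\qquad \tau_i^g:=(\mathsf{BFF})^{i-1}\mathsf B(\widehat K_a\top_{D\cup\{g\}}\wedge\mathsf F\top_a).$$
A test is true wherever it is defined.

A *cube* is a subset of $\{b,e\}^N$ obtained by fixing some coordinates. Let $m\ge8$ be a power of two, and let $N=(m+1)\log_2m$. Split the coordinates into $m+1$ blocks of length $\log_2m$. A point $z\in\{b,e\}^N$ is then a map from $m+1$ pigeons to $m$ holes.

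A *collision cube* says that two given pigeons both go to one given hole. The collision cubes cover $\{b,e\}^N$. For such a cube $Q$, let $\tau_Q$ be the conjunction of the tests $\tau_i^g$ such that $Q$ fixes coordinate $i$ to $g$. Our formula is
$$\psi_m:=\Big\langle\bigwedge_{i\le N}\tau_i\Big\rangle\ \to\ \bigvee_{Q\text{ a collision cube}}\langle\tau_Q\rangle\ \vee\bigvee_{i\le N,\ g\in O}\langle\tau_i^g\rangle ,$$
where the last disjunction is omitted if $O$ is empty. There are $O(m^3)$ collision cubes, and each test has size $O(N)$. So $\psi_m$ has size $O(m^4\log^2m)$.

**Proposition 6.** The formula $\psi_m$ is valid in every $d$-thick model and in every pure model.

*Proof.* Suppose that $\psi_m$ is defined at a face of a $d$-thick model and that its antecedent is true. Then a walk with colours $abeca$ leads to a vertex $v$ where $p_a$ and all $\tau_i$ are true. Every face with colours $D$ extends by another vertex. So for each $i$ there is $z_i\notin D$ such that $\tau_i^{z_i}$ is true at $v$.

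If some $z_i$ is in $O$, then $\langle\tau_i^{z_i}\rangle$ is true. Otherwise $z$ lies in a collision cube $Q$, and $\langle\tau_Q\rangle$ is true. All disjuncts are defined, so the consequent is true.

A pure model is $d$-thick or has dimension less than $d$. In the latter case the subformula $\top_{D\cup\{b\}}$ is nowhere defined, and hence neither is $\psi_m$. ∎

This argument can be formalized concisely with two truth values. In the two-valued semantics on facets [3, 6], the formula $\mathsf{al}_g:=\widehat K_g\top$ says that $g$ is alive. Essentially as in [3], definability and truth are expressed by translations $\varphi^{\bowtie}$ and $\varphi^\sharp$. Both commute with $\wedge$ and $\widehat K_g$, and
$$p_g^{\bowtie}:=\mathsf{al}_g,\qquad p_g^\sharp:=\mathsf{al}_g\wedge p_g,\qquad(\neg\varphi)^{\bowtie}:=\varphi^{\bowtie},\qquad(\neg\varphi)^\sharp:=\varphi^{\bowtie}\wedge\neg\varphi^\sharp .$$
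The three-valued validity of $\varphi$ becomes the two-valued validity of $\varphi^{\bowtie}\to\varphi^\sharp$. This formula has at most quadratic size.

**Proposition 7.** The formula $\psi_m^{\bowtie}\to\psi_m^\sharp$ has a derivation of size polynomial in $m$ in the usual calculus for multi-agent **K**, extended with the axiom $\bigvee_{|B|=d+1}\bigwedge_{g\in B}\mathsf{al}_g$.

*Proof.* In **K** one passes from $\alpha\to\bigvee_j\beta_j$ to $\widehat K_g\alpha\to\bigvee_j\widehat K_g\beta_j$ by a derivation of polynomial size. The new axiom gives $\top_D^\sharp\to\bigvee_{g\notin D}\top^\sharp_{D\cup\{g\}}$. With $O(N)$ such passages and one step adding a conjunct, we obtain
$$\tau_i^\sharp\to\bigvee_{g\notin D}(\tau_i^g)^\sharp$$
for each $i$. As the collision cubes cover $\{b,e\}^N$, these formulas tautologically imply
$$\Big(p_a\wedge\bigwedge_i\tau_i\Big)^\sharp\to\bigvee_Q(p_a\wedge\tau_Q)^\sharp\vee\bigvee_{i,\ g\in O}(p_a\wedge\tau_i^g)^\sharp .$$
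Four more passages put $\mathsf F$ in front of the antecedent and of each disjunct. The result tautologically implies $\psi_m^{\bowtie}\to\psi_m^\sharp$. ∎

The only substantial tautology here is the pigeonhole principle, which itself has Frege proofs of polynomial size [11].

## 5 Models in which definability is a cube

We build a complex $P_z$ for each $z\in\{b,e\}^N$. In this section $N$ is arbitrary. There are three kinds of parts. In each copy of a part, the vertices not coloured $a$ are new, and their names show their colours.

- A *link* from an $a$-vertex $u$ to an $a$-vertex $u'$ consists of the triangles $\{u,b_1,e_1\}$, $\{b_1,c_1,e_2\}$, $\{e_2,b_2,c_2\}$ and $\{c_2,e_3,u'\}$.
- A *bridge* between $a$-vertices $u$ and $w$ consists of the triangles $\{u,b_0,e_0\}$ and $\{w,b_0,e_0\}$.
- A *switch* at an $a$-vertex $w$ is a triangle $\{w,c_0,y\}$. Its *apex* $y$ has colour $b$ or $e$.

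The $a$-vertices of $P_z$ are $s_0,\dots,s_N$ and $u_i,w_i$ for $1\le i\le N$. *Segment $i$* is
$$s_{i-1}\ \xrightarrow{\ \text{link}\ }\ u_i\ \overset{\text{bridge}}{\longleftrightarrow}\ w_i\ \xrightarrow{\ \text{link}\ }\ s_i ,$$
together with a switch at $w_i$ whose apex has colour $z_i$. Finally, each triangle is enlarged by its own new vertices, one for each colour in $E$. So $P_z$ is pure of dimension $d$.

We regard the $P_z$ as having the same vertices except for the apexes, of which there are two possible ones per segment. Let $\Pi$ be the set of all faces of all $P_z$. Then $|\Pi|\le12\cdot2^{d+1}N$.

The *height* of $s_i$ is $2i$, and that of $u_i$ and $w_i$ is $2i-1$. Vertices other than the $s_i$ are *inner*. Each inner vertex belongs to just one segment.

Vertices $v\in P_z$ and $v'\in P_{z'}$ are *twins* if they are the ends of two walks, in $P_z$ and $P_{z'}$ respectively, with the same first vertex and the same sequence of colours. Two faces are twins if they have the same colours and their equally coloured vertices are twins. A face common to $P_z$ and $P_{z'}$ is its own twin. If $v,v'$ are twins, then so are any faces $Y\ni v$ and $Y'\ni v'$ with the same colours.

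**Lemma 8.**

1. Twin $a$-vertices have the same height. In particular, the only twin of $s_i$ is $s_i$.
2. Every twin of the apex in segment $i$ is an inner vertex of segment $i$.

*Proof.* (1) A vertex with colour in $E$ lies in just one facet. Deleting these vertices from the two walks therefore leaves two walks with the same colours and the same first vertex. So we may assume that only $a,b,c,e$ occur.

Between consecutive $a$-vertices, a walk stays inside one link, bridge or switch. Let $W$ be the word over $\{b,c,e\}$ read there, and let $W'$ be $W$ with the letters $e$ erased. We claim that the height

- rises by one if $W$ contains $e$ and $W'$ begins with $b$ and ends with $c$;
- falls by one if $W$ contains $e$ and $W'$ begins with $c$ and ends with $b$;
- is unchanged otherwise.

In a bridge $W$ has no $c$, and in a switch it has no $b$ or no $e$. In both, the height is unchanged, as claimed. Now consider a link from $u$ to $u'$. If $W'$ is empty, the walk returns to the end where it entered. Otherwise its first vertex not coloured $e$ is $b_1$ if it entered at $u$, and $c_2$ if it entered at $u'$. In the same way the last such vertex determines where it leaves. A walk crossing the link must pass through $e_2$. This proves the claim.

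It remains to consider the first $a$-vertices on the two walks, when their common start is not an $a$-vertex. If they start inside a bridge or switch, only one height is possible. If they start inside a link, the exit is determined by the last letter other than $e$ before it. If there is no such letter, they start at $e_1$ or $e_3$, which determines the exit.

(2) Suppose that the walk to the apex contains an $a$-vertex. Then its last one is $w_i$. By (1), the last $a$-vertex on the other walk is $u_i$ or $w_i$, and that walk meets no $s_j$ afterwards. If the walks contain no $a$-vertex, they start inside the switch and meet no $s_j$ at all. ∎

A *fan* is a model consisting of $H_d$, its *hub*, and of *branches*. Each branch is a copy of some $P_z$, or of a subcomplex containing $s_0$. These parts are disjoint, except that every copy of $s_0$ is identified with the $a$-vertex $r$ of the hub. The variable $p_a$ is true at all $a$-vertices except $r$. All other variables are false.

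Sending each vertex to the hub vertex of its colour is a simplicial map. By Lemma 3, a formula is therefore defined at a face of the hub iff it is defined there in $H_d$ alone. A branch meets the rest of the fan only in $r$. It follows by induction that definability in a branch does not depend on which other branches are present.

**Definition 9 (Pseudo-semantics).** A *pseudo-semantics* on a fan gives truth values to defined formulas by the clauses of Definition 2, with one exception. At the faces containing $r$, a defined formula $\widehat K_a\theta$ may receive either truth value, the same at all of them. Definability keeps its ordinary meaning.

The value of $\varphi$ at a face still depends only on the vertices with colours in $\mathrm{top}(\varphi)$.

**Lemma 10.** In any pseudo-semantics, a formula defined at twin faces of two branches has the same value at both.

*Proof.* We use induction on the formula. The case of variables follows from Lemma 8(1), and the Boolean cases are immediate. For $\widehat K_g\theta$, let $v,v'$ be the $g$-vertices of the two faces. If one is $r$, both are, and the values agree.

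Otherwise, suppose that the formula is true at $v$. Then $\theta$ is true at some $Y\ni v$ and defined at some $Y'\ni v'$. Shrink both faces to the colours $\mathrm{top}(\theta)\cup\{g\}$. They are now twins, so $\theta$ is true at $Y'$. The converse is symmetric. ∎

So $z$ can affect whether a formula is defined at a given face, but not its value there. For $X\in\Pi$ put
$$S(\varphi,X):=\{z\in\{b,e\}^N\mid X\in P_z\text{ and }\varphi\text{ is defined at }X\text{ in the branch }P_z\}.$$

**Proposition 11.** Each set $S(\varphi,X)$ is a cube or empty.

*Proof.* Fix $z,z'$ and $i$, and let $z''$ be $z$ with coordinate $i$ replaced by $z'_i$. For twin faces $X\in P_z$ and $X'\in P_{z'}$, put $X'':=X'$ if both lie in segment $i$, and $X'':=X$ otherwise. Then $X''\in P_{z''}$, because if $X$ contains the apex of segment $i$, both faces lie in that segment by Lemma 8(2).

We show by induction that a formula defined at $X$ and at $X'$ is defined at $X''$ in the branch $P_{z''}$. Only $\widehat K_g\theta$ needs attention. Let $v,v',v''$ be the $g$-vertices of the three faces. If $v=r$, then $v''=r$ and we are done.

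Otherwise choose witnesses $Y\ni v$ and $Y'\ni v'$ with the same colours. They are twins, so $\theta$ is defined at $Y''$. We need $v''\in Y''$. This is clear if $v=v'$. If $v\ne v'$, both are inner by Lemma 8(1). Then $Y$ lies in the same segment as $X$, and $Y'$ in the same segment as $X'$. So $X''$ and $Y''$ are taken from the same branch, and $v''\in Y''$.

Taking $X=X'$, we see that $z,z'\in S(\varphi,X)$ implies $z''\in S(\varphi,X)$. A non-empty set with this property for every $i$ is the product of its projections, which is a cube. ∎

**Lemma 12.** In the branch $P_z$, the test $\tau_i$ is true at $u_1$ in every pseudo-semantics. The test $\tau_i^g$ is defined at $u_1$ iff $g=z_i$.

*Proof.* The walks with colours $aba$ from $u_j$ end in $u_j$ or $w_j$. Within a branch, the only walks with colours $abeca$ are the walks $u\,b_1e_2c_2\,u'$ through a link from $u$ to $u'$. No link starts at $u_j$. So $\mathsf{BFF}$ leads from $u_j$ exactly to $u_{j+1}$, and the conjunct $\mathsf F\top_a$ forces the final $\mathsf B$ to end in $w_i$. None of these walks meets $r$. The only facet containing both $w_i$ and a $c$-vertex is the switch, whose colours are $D\cup\{z_i\}$. ∎

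To apply the soundness of a rule to a pseudo-semantics, we imitate the latter with fresh variables.

**Lemma 13.** Let a fan with a pseudo-semantics be given, and a rule instance with substitution $\sigma$. Let $\mathcal M$ consist of the hub and some of the branches. There are a substitution $\sigma^*$ and values for fresh variables in $\mathcal M$ such that, for each metavariable $x$:

1. $\sigma^*x$ is equidefinable with $\sigma x$;
2. at each face of $\mathcal M$, the ordinary value of $\sigma^*x$ is the pseudo-value of $\sigma x$.

*Proof.* In each $\sigma x$, replace every modal constituent $\lambda=\widehat K_g\theta$ by $(\lambda\vee\neg\lambda)\wedge q_\lambda$, where $q_\lambda$ is a fresh variable of $g$. This formula is equidefinable with $\lambda$. Make $q_\lambda$ true exactly at the $g$-vertices where $\lambda$ is pseudo-true. ∎

## 6 The lower bound

Again let $N=(m+1)\log_2m$. We first isolate the counting argument.

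**Lemma 14.** Let $\mathcal L$ be a set of fewer than $\exp(m/144)$ cubes. All cubes can be classified as *good* or *bad* so that:

1. the whole space is good, and every collision cube is bad;
2. no good cube in $\mathcal L$ is covered by fewer than $m^2/4$ bad cubes in $\mathcal L$.

*Proof.* A cube allows each pigeon a set of holes. It *mentions* the pigeon if some hole is excluded, and then at least $m/2$ holes are excluded. A *matching* is an injective partial map from pigeons to holes. It *agrees* with a cube if it sends each pigeon in its domain to an allowed hole. A cube is *wide* for a matching if the matching agrees with it and it mentions more than $m/8$ unmatched pigeons.

Build a matching $\mu$ in $m/4$ rounds. In each round, send a random unmatched pigeon to a random unused hole. A cube that is wide at the end was wide throughout. While it is wide, a round chooses a pigeon that it mentions with probability at least $(m/8)/(m+1)\ge1/9$. The chosen hole is then excluded with probability at least $1/4$. So the cube is wide for $\mu$ with probability at most $(35/36)^{m/4}\le\exp(-m/144)$. Fix $\mu$ such that no cube in $\mathcal L$ is wide for it.

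Call a cube good if some matching extends $\mu$, agrees with the cube, and matches every pigeon that the cube mentions. Part 1 is immediate.

Let $Q\in\mathcal L$ be good. It has such a matching $\nu$ of size at most $m/4+m/8$. Send each remaining pigeon independently to a random hole unused by $\nu$. There are at least $m/2$ such holes, and the resulting point $z$ lies in $Q$. It suffices to show that $\Pr[z\in Q']\le4/m^2$ for every bad $Q'\in\mathcal L$.

If $\nu$ does not agree with $Q'$, the probability is $0$. Otherwise $Q'$ mentions at most $m/8$ of the remaining pigeons. As $Q'$ is bad, they cannot be sent to distinct unused holes that $Q'$ allows. By Hall's theorem, some $t\le m/8$ of them have together at most $t-1$ such holes. If $t=1$, the probability is again $0$. If $t\ge2$, it is at most
$$\Big(\frac{2(t-1)}m\Big)^t\le\frac4{m^2}\cdot\frac{(t-1)^2}{4^{t-2}}\le\frac4{m^2}.\qquad∎$$

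**Theorem 15.** Let $2\le d<n$, and let a calculus of width $k$ be sound for the pure models of dimension $d$. If $m$ is a sufficiently large power of two, depending only on $k$ and $d$, then every derivation of $\psi_m$ has at least $\exp(m/144)/m^2$ lines.

*Proof.* As $|\Pi|=O(m\log m)$, we may assume that $(k+1)|\Pi|<m^2/4$. Suppose that there is a shorter derivation.

For a line obtained by a rule with substitution $\sigma$, call the following formulas *relevant*: the line, its premises, and the formulas $\sigma\beta$ such that some $\widehat K_g\beta$ occurs in a schema of the rule. There are at most $k+1$ of them. Let $\mathcal L$ consist of all non-empty sets $S(\varphi,X)$, where $X\in\Pi$ and $\varphi$ is relevant for some line. By Proposition 11 these are cubes, and there are fewer than $\exp(m/144)$ of them. Classify the cubes as in Lemma 14.

Take the fan with one branch $P_z$ for each $z$. Define a pseudo-semantics recursively, by making $\widehat K_a\theta$ pseudo-true at $r$ iff

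- $\theta$ is pseudo-true at a face of the hub containing $r$, or
- $\theta$ is pseudo-true at a face $Y\ni r$ of some branch, and $S(\theta,Y)$ is good.

Call $\varphi$ *safe* if it is pseudo-false at no face of the hub, and $S(\varphi,X)$ is bad whenever $\varphi$ is pseudo-false at a face $X$ of a branch. We show that every line is safe but $\psi_m$ is not.

*Every line is safe.* Consider a line whose premises are safe. Remove from $\{b,e\}^N$ all bad cubes $S(\varphi,X)$ with $\varphi$ relevant for this line, and call the remainder $Z$. Fewer than $m^2/4$ cubes were removed. By Lemma 14, for these $\varphi$ and non-empty $S(\varphi,X)$,
$$S(\varphi,X)\text{ is good}\quad\text{iff}\quad S(\varphi,X)\cap Z\ne\emptyset.\tag{1}$$
Let $\mathcal M$ consist of the hub and the branches $P_z$ with $z\in Z$. It is pure of dimension $d$. Apply Lemma 13. The substitution $\sigma^*$ satisfies the side condition of the rule.

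We claim that, for each subschema $\alpha$ of the rule and at each face of $\mathcal M$, the ordinary value of $\sigma^*\alpha$ in $\mathcal M$ is the pseudo-value of $\sigma\alpha$. The proof is by induction on $\alpha$. Lemma 13 covers metavariables. All other steps are immediate, except for the truth of $\alpha=\widehat K_a\beta$ at $r$. Put $\theta=\sigma\beta$, which is relevant. Witnesses in the hub count in both semantics, so consider witnesses in branches.

If $\sigma^*\beta$ is true at $Y\ni r$ in a branch with $z\in Z$, then $\theta$ is pseudo-true there, and $S(\theta,Y)$ is good by (1). Conversely, suppose that $\theta$ is pseudo-true at $Y\ni r$ in some branch and $S(\theta,Y)$ is good. By (1), $\theta$ is defined at $Y$ in a branch with $z\in Z$. By Lemma 10 it is pseudo-true there, so $\sigma^*\beta$ is true there. This proves the claim.

By the claim, safety and (1), the premises of the instance given by $\sigma^*$ are valid in $\mathcal M$. By soundness, so is its conclusion. Hence our line $\varphi$ is pseudo-false at no face of $\mathcal M$, and in particular nowhere in the hub. If it were pseudo-false at a face $X$ of some branch with $S(\varphi,X)$ good, then by (1) and Lemma 10 it would be pseudo-false at $X$ in a branch of $\mathcal M$. So it is safe.

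*The formula $\psi_m$ is not safe.* Its constituents have the form $\langle\varphi\rangle=\widehat K_a\theta$, where $\theta=\widehat K_b\widehat K_e\widehat K_c(p_a\wedge\varphi)$ and $\varphi$ is a conjunction of tests. They are all defined at $r$, with witnesses in the hub. The formula $\theta$ is pseudo-true nowhere in the hub, since its modalities stay there and $p_a$ is false at $r$.

At a face $Y\ni r$ of a branch, $\theta$ is defined iff $Y$ has a $b$-vertex and $\varphi$ is defined at $u_1$. For $Y$ with a $b$-vertex, Lemma 12 gives the following.

- If $\varphi=\bigwedge_i\tau_i$, then $\theta$ is pseudo-true at $Y$, and $S(\theta,Y)$ is the whole space, which is good.
- If $\varphi=\tau_Q$, then $S(\theta,Y)=Q$, which is bad.
- If $\varphi=\tau_i^g$ with $g\in O$, then $S(\theta,Y)$ is empty.

So at $r$ the antecedent of $\psi_m$ is pseudo-true and every disjunct of the consequent is pseudo-false. Thus $\psi_m$ is pseudo-false at a face of the hub, a contradiction. ∎

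Each class in Theorem 5 contains the pure models of dimension $d$ and validates $\psi_m$. So the bound applies to every sound and complete calculus of bounded width for any of these classes, including the three given there.

## 7 Axioms do not suffice

With two truth values, $d$-thickness is expressed by the single axiom in Proposition 7. We now show that with three values, no finite list of plain axiom schemata can replace the rules $\mathbf{Surv}_d$. For arbitrary $N$, put
$$\xi_N:=\langle\tau_N\rangle\to\bigvee_{g\notin D}\langle\tau_N^g\rangle .$$
As in Proposition 6, this formula is valid in all $d$-thick models and all pure models.

**Theorem 16.** Let $2\le d<n$ and $k\ge1$. Suppose that each rule of a calculus is either

- sound for all models, or
- an axiom schema of modal depth at most $k$, without side condition, that is sound for the pure models of dimension $d$.

Then the calculus does not derive $\xi_N$ for $N>2k+2$.

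*Proof.* Fix $z$. Let $\mathcal M^*$ be the fan whose only branch is $P_z$ with the last apex deleted. The last switch now has colours $D$. The walks described in Lemma 12 show that $\xi_N$ is false at $r$. It suffices to show that the axiom schemata of the second kind are valid in $\mathcal M^*$.

Suppose that an instance $\sigma\alpha$ of such a schema is false at $X$. We find an instance that is false in a pure model of dimension $d$.

*Case 1: $X$ has distance more than $k$ from $r$.* Then $X$ lies in the branch. Add the complete $P_z$ as a second branch. Take the pseudo-semantics that gives each $\widehat K_a\theta$ at $r$ its value in $\mathcal M^*$. On $\mathcal M^*$ it agrees with the ordinary semantics. By Lemmas 3 and 10, $\sigma\alpha$ is pseudo-false at the copy of $X$ in $P_z$.

Apply Lemma 13 to the pure model consisting of the hub and $P_z$. Evaluated at $X$, the modalities of $\alpha$ do not reach $r$. So $\sigma^*\alpha$ is false there.

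*Case 2: $X$ has distance at most $k$ from $r$.* Then it has distance more than $k$ from $w_N$. Obtain $\mathcal M^-$ by deleting all vertices of the last switch except $w_N$. This model is pure of dimension $d$.

Call $\theta$ *flat* if, outside the scope of $\widehat K_a$, it mentions only agents in $D$. Let $\lambda_1,\dots,\lambda_j$ be the maximal subformulas of a flat $\theta$ that begin with $\widehat K_a$. In $\mathcal M^*$, every $a$-vertex $v$ lies in a face with colours $D$. Also, a walk from $v$ through colours in $D\setminus\{a\}$ can reach no $a$-vertex other than $v$. Hence
$$\widehat K_a\theta\text{ is defined at }v\quad\text{iff}\quad\lambda_1,\dots,\lambda_j\text{ are defined at }v.\tag{2}$$
A formula that is not flat is undefined at every face of the last switch, because the vertices of that switch other than $w_N$ lie in no other facet.

Define a translation $\dagger$ that fixes variables and commutes with all operators, except that for flat $\theta$
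$$(\widehat K_a\theta)^\dagger:=\top_a\wedge\lambda_1^\dagger\wedge\dots\wedge\lambda_j^\dagger .$$
At each face of $\mathcal M^-$, the formula $\varphi^\dagger$ is defined in $\mathcal M^-$ iff $\varphi$ is defined in $\mathcal M^*$. This follows by induction. For $\widehat K_a\theta$ with $\theta$ flat, use (2). In all other modal cases, every witness already lies in $\mathcal M^-$.

Now replace each modal constituent $\lambda$ of each $\sigma x$ by $(\lambda^\dagger\vee\neg\lambda^\dagger)\wedge q_\lambda$. As in Lemma 13, make the fresh variable $q_\lambda$ true exactly where $\lambda$ is true in $\mathcal M^*$. The resulting formulas have in $\mathcal M^-$ the values that the $\sigma x$ have in $\mathcal M^*$. Evaluated at $X$, the modalities of $\alpha$ do not reach $w_N$. So the new instance of $\alpha$ is false at $X$ in $\mathcal M^-$. ∎

## 8 Comparison to the literature

**Three-valued simplicial logic.** The closest works are [1] and [2], which treat all models and the pure models of full dimension. In [2] the word "pure" is reserved for the latter, and it is observed that modus ponens can already fail when all facets have the same smaller dimension. We know of no earlier axiomatization of the intermediate classes, and of no earlier bound on derivation length for this semantics.

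Theorem 5 uses the completeness theorem of [2], and its canonical model follows the idea of the one there. The view of definability as the existence of a homomorphism, which underlies Lemma 3, appears in the life trees of [4]. Our fans use both rigid paths and a hub to control that definability. The translation of [3] increases the size of formulas only polynomially. Proposition 7 and Theorem 15 show that, for our classes, it can shorten derivations exponentially.

**Propositional proof complexity.** Haken [8] proved that the pigeonhole principle is exponentially hard for resolution. Lemma 14 adapts the random restriction method of Beame and Pitassi [9] to the binary encoding, for which see [10]. We include its proof because a single modal inference may involve on the order of $m\log m$ cubes. The new step is the reduction from arbitrary modal lines to cubes, in Proposition 11 and Theorem 15.

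**Non-classical proof complexity.** Hrubeš [12] obtained exponential lower bounds on the number of lines in **K** and other normal modal logics from lower bounds for monotone circuits. His method was extended to further modal logics in [13] and to substructural logics in [14]. Exponential gaps between calculi for substructural logics are proved in [15]. Our proof uses no circuit lower bound. It also compares two descriptions of the same structures: $\psi_m$ and its two-valued translation are valid in exactly the same models.

## 9 Further research

**All simplicial models.** The formulas $\psi_m$ are valid because small faces must extend. We do not know whether $\mathbf{S5}^{\bowtie}$ itself, with no assumption on dimensions, is superpolynomially less efficient than its two-valued counterpart.

**The exponent.** In terms of the size $s$ of the formula, our bound is $2^{\Omega(s^{1/4}/\sqrt{\log s})}$. We have not tried to optimize it, and we prove no matching upper bound.

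**Death in the language.** With atoms for "$g$ is alive" [1, 3, 4], the case distinction of Example 1 becomes a formula, and Lemma 10 fails. Does that three-valued language have a calculus that polynomially simulates the two-valued one?
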